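# Entanglement Entropy and Full Counting Statistics in the Excited Levels of 2d-Rotating Fermions: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ fermions in the lowest Landau level of a rotating harmonic trap, in an arbitrary pure state whose angular momentum exceeds that of the Ginibre ground state by $M$. For a centered disk, we determine the largest von Neumann entropy of such a state, for all $N$, $M$ and radii, up to an error $O((N+M)^{1/4}\ln(N+M))$. We also find how large $M$ can be before the ground-state asymptotics fail for some state. In the extended bulk, the sharp threshold is $N^{3/2}/\ln N$ for every Rényi entropy of finite order $q\ge1$, and $N^{1+1/(2p)}$ for the cumulant of order $p\geq2$ of the particle number. At the edge, the thresholds are $N$ and $N^{1/2+1/(2p)}$. In particular, the bulk proportionality between entropy and number variance holds throughout a level if and only if $M=o(N^{5/4})$.

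---

Quantum gas microscopes make it possible to count the fermions in a prescribed region [1]. The entanglement of that region with its complement is much harder to measure. It is quantified by the Rényi entropies $S_q=(1-q)^{-1}\ln\mathrm{Tr}\,\rho^q$ of the reduced density matrix $\rho$, with the von Neumann entropy at $q=1$. For Slater determinants, the Full Counting Statistics (FCS) determines these entropies [2], and Klich's inequality bounds $S_1$ below by $4\ln2$ times the number variance [3].

Lacroix-A-Chez-Toine, Majumdar and Schehr [4] computed both observables in the ground state of a rapidly rotating trap, where the positions form a Ginibre ensemble. If $N_r$ is the number of fermions in a centered disk of radius $r$ in the extended bulk, they found

$$S_q\simeq\alpha_q\,\mathrm{Var}(N_r),\qquad \alpha_1=3.2017\ldots\tag{1}$$

They proposed (1) as an indirect measurement of entanglement, and showed that it fails when the disk reaches the edge of the gas. Related area laws are known for filled Landau levels and other determinantal states [5].

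Eq. (1) is thus limited in space, and one may ask how it is limited in energy. The closest work is that of Goswami, Dhar, Majumdar and Kundu [6], who recovered the ground-state laws for excited Slater determinants made of $N$ consecutive orbitals. However, the excited levels are highly degenerate, and an interaction will in general select a superposition of determinants. For lattice systems, there are area bounds for low-energy states up to a logarithm [7], and there is a well-developed theory of typical states [8]. These results do not locate the energy at which (1) first fails.

In this Letter we locate it, by proving bounds for every state of a level and constructing states that attain them. Three ideas are borrowed. The minimum of two marginal entropies in Theorem 1 has the form of the entanglement of assistance [9]. We attain it with random phases, a device studied in [10]. Our bulk examples pair excitations on the two sides of the cut, as in energy–entanglement bounds for uncoupled systems [11].

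*Model.* The one-particle Hamiltonian $\frac12{\bf p}^2+\frac12|z|^2-\Omega L_z$ has levels $1+(1-\Omega)n_1+(1+\Omega)n_2$. The lowest Landau level, $n_2=0$, is spanned by $\phi_k=z^ke^{-|z|^2/2}/\sqrt{\pi k!}$ for $k\geq0$. Let $|I\rangle$ be the Slater determinant with occupied set $I$. The Ginibre state has $I_0=\{0,\dots,N-1\}$, and a superscript $0$ will refer to it. For $M\ge1$, set

$$\mathcal I_{N,M}=\Big\{I:\ |I|=N,\ \sum_{k\in I}k=\tbinom N2+M\Big\},\qquad \mathcal H_{N,M}=\mathrm{span}\{|I\rangle:I\in\mathcal I_{N,M}\}.$$

These states have excitation energy $(1-\Omega)M$. Lifting a fermion out of the lowest Landau level costs at least $2-(1-\Omega)N$, so they form the whole $M$-th excited level when $0<(1-\Omega)(N+M)<2$. Any rotation-invariant interaction projected on the lowest Landau level preserves $\mathcal H_{N,M}$.

Only the orbitals $k<K:=N+M$ occur. The *defects* $I\triangle I_0$ consist of equally many holes and particles, and

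$$M=\sum_{k\in I\triangle I_0}x_k,\qquad x_k=|k-N+\tfrac12|.$$

There are therefore at most $\sqrt M$ holes. Each $I$ corresponds to a partition of $M$, so $|\mathcal I_{N,M}|\le e^{\pi\sqrt{2M/3}}$. A set of $N$ orbitals with excess $M'\le M$ can be *completed* to an element of $\mathcal I_{N,M}$ by raising its highest orbital by $M-M'$.

The weight of $\phi_k$ in the disk is $\lambda_k=\mathbb P(\mathrm{Poisson}(r^2)>k)$, which decreases with $k$. With $F=\frac12\mathrm{erfc}$, the central limit theorem and the Chernoff bound give

$$\lambda_k=F\Big(\frac{k-r^2}{\sqrt2\,r}\Big)+o(1),\qquad \min(\lambda_k,1-\lambda_k)\le \exp\Big[-\frac{(k-r^2)^2}{2(r^2+|k-r^2|)}\Big],\tag{2}$$

the first uniformly in $k$ as $r\to\infty$. As in [4], the *extended bulk* is $r=\zeta\sqrt N$ with fixed $0<\zeta<1$, and the *edge* is $r=\sqrt N+s/\sqrt2$ with fixed $s$.

Let $h_q(u)$ be the Rényi entropy of $(u,1-u)$, and $h=h_1$. Then $S_q^0=\sum_{k<N}h_q(\lambda_k)$ and $\mathrm{Var}^0=\sum_{k<N}\lambda_k(1-\lambda_k)$. By (2), both are of order $\sqrt N$ in either regime, and in the bulk [4]

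$$S_q^0\simeq\sqrt2\,\sigma_qr,\qquad \mathrm{Var}^0\simeq \frac r{\sqrt\pi},\qquad \sigma_q=\int_{\mathbb R} h_q(F(x))\,dx.$$

This gives (1) with $\alpha_q=\sqrt{2\pi}\,\sigma_q$.

*Main results.* Maxima and minima of observables are over unit vectors of $\mathcal H_{N,M}$. In asymptotic statements $N\to\infty$, $M=M(N)$, and $1\le q<\infty$ is fixed. We write $a\simeq b$ for $a/b\to1$.

The first result reduces the many-body maximization to a concave problem for occupation numbers. Define

$$\mathcal S=\max_n\ \min\Big\{\sum_k h(\lambda_kn_k),\ \sum_k h\big((1-\lambda_k)n_k\big)\Big\},\tag{3}$$

over $n\in[0,1]^K$ with $\sum n_k=N$ and $\sum kn_k\le\binom N2+M$.

**Theorem 1 (finite $N$).** There is an absolute constant $C$ such that, for all $N,M\geq1$ and $r>0$,

$$\mathcal S-CK^{1/4}\ln K\le\max S_1\le\mathcal S.$$

**Theorem 2 (entropy in the extended bulk).** Put $m=M/(N-r^2)$.

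(a) If $M=o(N^2)$, then

$$\max S_q\simeq\sqrt2\,\sigma_qr+m\ln(N/m).\tag{4}$$

Moreover, for each $\delta>0$ and large $N$, some state with $S_q\ge(1-\delta)\max S_q$ has the ground-state law of $N_r$, up to a shift and an error exponentially small in $N$ in total variation.

(b) $\min S_q\simeq\sqrt2\,\sigma_qr$ if and only if $M=o(N^{3/2})$.

To describe the edge, let $n^0=\mathbf 1_{x<0}$. Call $n:\mathbb R\to[0,1]$ *admissible* if $\int(n-n^0)\,dx=0$ and $\int|x|\,|n-n^0|\,dx\le1$. Set

$$\mathcal E[\ell,n]=\int_{\mathbb R}\big[h(\ell n)-h(\ell n^0)\big]dx,\qquad \mathcal C(s,\mu)=\sup_{n\ \rm admissible}\min\{\mathcal E[\ell,n],\mathcal E[1-\ell,n]\},$$

where $\ell(x)=F(\sqrt\mu\,x-s)$ for finite $\mu$, and $\ell=n^0$ for $\mu=\infty$.

**Theorem 3 (entropy at the edge).**

(a) $\max|S_q-S_q^0|=o(\sqrt N)$ if and only if $M=o(N)$.

(b) If $\sqrt N\ln^2N\ll M\ll N^2$ and $M/(2N)\to\mu\in[0,\infty]$, then

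$$\max S_1-S_1^0\simeq\mathcal C(s,\mu)\sqrt M,\qquad 0<\mathcal C(s,\mu)<\infty.$$

With $\lambda=F(|s|)$, the two extreme values are

$$\mathcal C(s,0)^2=2\lambda\int_0^\lambda\ln^2\frac{1-u}{u}\,du-2h(\lambda)^2,\qquad \mathcal C(s,\infty)^2=\frac{\pi^2}6.\tag{5}$$

In particular, $\mathcal C(0,0)^2=\pi^2/6-2\ln^22$.

The FCS is governed by the largest charge that one unit of angular momentum can expel from the disk,

$$\Lambda=\max_{j<N\le k}\frac{\lambda_j-\lambda_k}{k-j}.$$

**Theorem 4 (cumulants).** One has

$$\Lambda\simeq\frac1{N-r^2}\ \ \text{(bulk)},\qquad \Lambda\simeq\frac{1}{\sqrt{2N}}\sup_{x<0<y}\frac{F(x-s)-F(y-s)}{y-x}\ \ \text{(edge)}.\tag{6}$$

In both regimes, and for each $p\ge2$,

$$\max\big|\langle N_r^p\rangle_c-\langle N_r^p\rangle_c^0\big|=o(\sqrt N)\iff \Lambda M=o(N^{1/(2p)}).$$

If $\Lambda M=o(\sqrt N)$, then

$$\min\mathrm{Var}(N_r)\simeq\mathrm{Var}^0,\qquad\max\mathrm{Var}(N_r)\simeq\mathrm{Var}^0+\tfrac14(\Lambda M)^2.\tag{7}$$

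Thus all states of the level share the ground-state value, up to $o(\sqrt N)$, exactly when $M=o(M_*)$:

| Observable | $M_*$ in the extended bulk | $M_*$ at the edge |
|---|---|---|
| $S_q$ | $N^{3/2}/\ln N$ | $N$ |
| $\mathrm{Var}(N_r)$ | $N^{5/4}$ | $N^{3/4}$ |
| $\langle N_r^p\rangle_c$, $p\ge2$ | $N^{1+1/(2p)}$ | $N^{1/2+1/(2p)}$ |

**Corollary.** In the extended bulk, $S_q/\mathrm{Var}(N_r)\to\alpha_q$ uniformly on $\mathcal H_{N,M}$ if and only if $M=o(N^{5/4})$. If $M\simeq aN^{5/4}$ with $a>0$, the range of this ratio converges to

$$\Big[\alpha_q\Big(1+\frac{\sqrt\pi\,a^2}{4\zeta(1-\zeta^2)^2}\Big)^{-1},\ \alpha_q\Big].\tag{8}$$

If $N^{3/2}/\ln N\ll M\ll N^2$, its maximum tends to infinity.

For large $a$, Eq. (8) gives eigenstates that violate the determinantal bound of [3]. The bulk thresholds in the table are effects of superposition. Indeed, for $M=o(N^{3/2})$ a single determinant $|I\rangle$ has only $o(\sqrt N)$ defects below $(N+r^2)/2$, and so it still obeys (1).

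*Entanglement entropy.* We use the mode splitting of [3]. The normalized restrictions of the $\phi_k$ to the disk and to its complement are orthonormal, so that

$$c_k^\dagger=\sqrt{\lambda_k}\,a_k^\dagger+\sqrt{1-\lambda_k}\,b_k^\dagger.$$

A state $\Psi=\sum\psi_I|I\rangle$ becomes $\sum T_{XY}|X\rangle_a|Y\rangle_b$, where

$$T_{XY}=\pm\,\psi_{X\cup Y}\prod_{k\in X}\sqrt{\lambda_k}\prod_{k\in Y}\sqrt{1-\lambda_k}\tag{9}$$

for disjoint $X,Y$, and $T_{XY}=0$ otherwise. Then $\rho=TT^\dagger$. For $q>1$ we have $S_q=-\frac{2q}{q-1}\ln\|T\|_{2q}$, in terms of Schatten norms.

Draw $I$ with probability $|\psi_I|^2$. Independently, draw a set $\Xi$ containing each $k$ independently with probability $\lambda_k$. Then $|T_{XY}|^2$ is the law of

$$X=I\cap\Xi,\qquad Y=I\setminus\Xi,$$

and $N_r$ has the law of $|X|$. The spectrum of a density matrix majorizes its diagonal. Writing $H_q$ for classical Rényi entropy and $H=H_1$, we get

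$$S_q\le\min\{H_q(X),H_q(Y)\}.\tag{10}$$

Subadditivity of $H$, with $n_k=\mathbb P(k\in I)$, now proves the upper bound of Theorem 1.

If a state $\Phi$ does not involve the orbital $k$, applying $c_k^\dagger$ replaces its matrix $T$ by $\sqrt{\lambda_k}\,T\oplus\sqrt{1-\lambda_k}\,T$, up to signs of rows and columns. Hence

$$S_q(c_k^\dagger\Phi)=S_q(\Phi)+h_q(\lambda_k).\tag{11}$$

The next lemma controls a superposition by its number of terms, in the spirit of [12]. Its first two parts count only what the terms do within a window of orbitals.

**Lemma 1.** Let $W$ be a set of orbitals, and let $B$ be the number of distinct sets $I\cap W$ with $I\in\mathcal I_{N,M}$. Every state of $\mathcal H_{N,M}$ satisfies the following.

(a) For $q>1$, $\ S_q\ge\min_I\sum_{k\in I\cap W}h_q(\lambda_k)-\frac q{q-1}\ln B$.

(b) If $W=\{k<k_1\}$ and $\lambda_{k_1}\le\frac12$, then $S_q\le\ln B+\sum_{k<k_1}h_q(\lambda_k)+C_q\sum_{k\ge k_1}h(\lambda_k)$.

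(c) For every $r$, $\ |S_q-S_q^0|\le C_q\sqrt M$.

*Proof.* (a) Decompose $\Psi=\sum_J\Psi_J$ orthogonally according to $J=I\cap W$. By (11), the matrix of $\Psi_J$ obeys

$$\|T_J\|_{2q}\le\|\Psi_J\|\exp\Big[-\frac{q-1}{2q}\sum_{k\in J}h_q(\lambda_k)\Big].$$

Apply the triangle inequality and $\sum_J\|\Psi_J\|\le\sqrt B$.

(b) The set $X\cap W$ is a function of the independent pair $(I\cap W,\Xi\cap W)$, so $H_q(X\cap W)\le\ln B+\sum_{k\in W}h_q(\lambda_k)$. For $q=1$, conclude by (10) and subadditivity. For $q>1$, use

$$\mathbb P(X=J)\ge\mathbb P(X\cap W=J)\prod_{k\ge k_1}(1-\lambda_k)\qquad(J\subset W),$$

together with $-\ln(1-\lambda)\le h(\lambda)$ for $\lambda\le\frac12$.

(c) Take all orbitals as $W$, so that $\ln B\le\pi\sqrt{2M/3}$. Each sum $\sum_{k\in I}h_q(\lambda_k)$ is within $\sqrt M\ln2$ of $S_q^0$. For $q>1$, the lower bound follows from (a). Some $I$ has probability at least $1/B$, and for it $H_q(X)\le\sum_{k\in I}h_q(\lambda_k)+\frac q{q-1}\ln B$, which gives the upper bound.

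For $q=1$, Holevo's bound [13] says that the mutual information of local measurements on a pure state is at most $S_1$. Since $X=I\setminus Y$,

$$H(X|I)-\ln B\le H(X)-H(X|Y)\le S_1\le H(X|I)+\ln B,$$

and $H(X|I)=\mathbb E\sum_{k\in I}h(\lambda_k)$. ∎

The matching constructions are given in Sections I and II of the Supplementary Material.

*Full Counting Statistics.* Pair the holes $j$ of $I$ with its particles $k$ in any way. The differences $k-j$ sum to $M$, so the mean expelled charge satisfies

$$0\le Q_I:=\sum_{\rm pairs}(\lambda_j-\lambda_k)\le\Lambda M.\tag{12}$$

With $f(\lambda,t)=\ln(1-\lambda+\lambda e^t)$, conditioning on $I$ gives

$$\ln\langle e^{tN_r}\rangle=\ln\langle e^{tN_r}\rangle^0+\ln\mathbb E\,e^{G_I(t)},\qquad G_I(t)=\sum_{\rm pairs}\big[f(\lambda_k,t)-f(\lambda_j,t)\big].$$

Here $G_I(0)=0$ and $G_I'(0)=-Q_I$. Each $\partial_t^if(\lambda,0)$ is a polynomial in $\lambda$, so $|G_I^{(i)}(0)|\le C_iQ_I$.

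The $p$-th derivative of $\ln\mathbb Ee^{G_I}$ at $0$ is a sum over the partitions of $\{1,\dots,p\}$. A partition contributes the joint cumulant of the variables $G_I^{(|b|)}(0)$, one for each block $b$. Isolating the partition into singletons, we obtain for any finite $N$

$$\langle N_r^p\rangle_c=\langle N_r^p\rangle_c^0+(-1)^p\langle Q_I^p\rangle_c+O_p\big((1+Q_*)^{p-1}\big),\qquad Q_*=\max_{\psi_I\ne0}Q_I.\tag{13}$$

Theorem 4 and the Corollary are deduced from (13) in Section III.

In conclusion, for centered disks and pure states of the lowest Landau level, we have found how far in angular momentum the extended-bulk and edge asymptotics of [4] hold for a whole level. The variance fails before the entropy does, and higher cumulants fail earlier still. For $N^{3/2}/\ln N\ll M\ll N^2$, the bulk entropy can exceed the area law by a diverging factor while the centered counting statistics of the disk stay asymptotically unchanged. We have not determined the value of the minimal entropy at its threshold, nor an analogue of Theorem 1 for $q>1$.

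---

# Supplementary Material

## I. Maximal entanglement entropy for finite $N$

We prove the lower bound of Theorem 1. For a discrete random variable $X$ with law $P_X$, write $\imath_X=-\ln P_X(X)$. We first choose the phases of the state, and then its moduli.

**Lemma 2.** For every probability $P$ on $\mathcal I_{N,M}$, some state with $|\psi_I|^2=P(I)$ satisfies

$$S_1\ge\mathbb E\min(\imath_X,\imath_Y)-C\ln K.$$

*Proof.* Give the $\psi_I$ independent uniform phases. Put $U=\lfloor\imath_X\rfloor$, $V=\lfloor\imath_Y\rfloor$ and $w_{uv}=\mathbb P(U=u,V=v)$. Let $T^{uv}$ be the corresponding block of $T$. Measure $V$ outside the disk and then $U$ inside. Concavity of the entropy, used once on each side, gives

$$S_1(T)\ge\sum_{u,v}w_{uv}\,S_1\big(T^{uv}/\sqrt{w_{uv}}\big).\tag{14}$$

The quantity $\|T^{uv}\|_4^4$ is a sum of terms $T_{XY}\overline{T_{X'Y}}\,T_{X'Y'}\overline{T_{XY'}}$. By (9), a term has nonzero phase average only if $X\cup Y$ equals $X'\cup Y$ or $X\cup Y'$. These unions are disjoint, so $X=X'$ or $Y=Y'$. Each row of the block has squared norm at most $e^{-u}$, and each column at most $e^{-v}$. The phase average of $\|T^{uv}\|_4^4$ is therefore at most $w_{uv}(e^{-u}+e^{-v})$.

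By $S_1\ge S_2$ and Jensen's inequality, the phase average of the right side of (14) is at least

$$\mathbb E\min(U,V)-\ln2-H(U,V).$$

Finally, $U$ and $V$ are nonnegative integers with means at most $K\ln2$. Comparison with a geometric law bounds the entropy of each by $1+\ln(K+1)$. ∎

We now construct $P$. Let $n$ attain (3), and let $\tilde I$ contain each $k$ independently with probability $n_k$. This set need not have the right particle number or angular momentum, so we repair it by changing few orbitals.

Let $d_k$ be the probability that $k$ is a defect of $\tilde I$. The constraints on $n$ read

$$\sum_{k<N}d_k=\sum_{k\ge N}d_k=:D,\qquad\sum_kx_kd_k\le M.$$

Since $d_k\le1$, each side contributes at least $D^2/2$ to the last sum, and so $D\le\sqrt M$. For $t\ge0$, let $A_-(t)$ and $A_+(t)$ count the holes and the particles with $x_k>t$. Put

$$\Delta=\max_{\pm,\,t}|A_\pm(t)-\mathbb EA_\pm(t)|.$$

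Doob's $L^2$ inequality gives $\mathbb E\Delta\le4\sqrt D\le4M^{1/4}$.

On each side, keep the $j=\lfloor(D-2\Delta)_+\rfloor$ defects with smallest $x_k$ and undo the others. This is possible because $A_\pm(0)\ge D-\Delta$. It undoes at most $3\Delta+1$ defects per side and leaves exactly $N$ fermions.

On each side, either no defect remains or at least $\Delta$ of the farthest ones were undone. In both cases the new counts are at most $\mathbb EA_\pm(t)$ for every $t$. Integrating over $t$ shows that the new excess is at most $\sum x_kd_k\le M$. Completing the set yields a random $I\in\mathcal I_{N,M}$ with

$$\mathbb E|I\triangle\tilde I|\le24M^{1/4}+4.$$

Let $P$ be the law of $I$.

Define $X=I\cap\Xi$ and $\tilde X=\tilde I\cap\Xi$ with the same $\Xi$, independent of $\tilde I$, and set

$$Z=K^{-|X\triangle\tilde X|}\,P_X(X)/P_{\tilde X}(\tilde X).$$

The joint law of $(X,\tilde X)$ is bounded by $P_{\tilde X}$, so

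$$\mathbb EZ\le\sum_xP_X(x)\sum_{\tilde x}K^{-|x\triangle\tilde x|}\le(1+1/K)^K\le e.$$

As $\imath_{\tilde X}-\imath_X=\ln Z+|X\triangle\tilde X|\ln K$, it follows that

$$\mathbb E(\imath_{\tilde X}-\imath_X)_+\le CK^{1/4}\ln K.\tag{15}$$

The variable $\imath_{\tilde X}$ is a sum of independent terms. With $p_k=\lambda_kn_k$, its mean is $\sum h(p_k)\ge\mathcal S$. Separating the terms with $\min(p_k,1-p_k)<K^{-2}$, we bound its variance by

$$\sum_kp_k(1-p_k)\ln^2\frac{1-p_k}{p_k}\le C+4\ln^2K\sum_kp_k(1-p_k)\le C+4(\mathrm{Var}^0+2D)\ln^2K.$$

For every $r$ one has $\mathrm{Var}^0\le2\sqrt N$. Indeed, $\sum_{k\ge0}\lambda_k(1-\lambda_k)$ is half the mean distance between two independent Poisson variables of mean $r^2$, hence at most $r/\sqrt2$. This covers $r^2\le2N$. For $r^2>2N$, Chebyshev's inequality gives $1-\lambda_k\le2/N$ for $k<N$.

The standard deviation of $\imath_{\tilde X}$ is thus at most $CK^{1/4}\ln K$. With (15), this gives $\mathbb E(\mathcal S-\imath_X)_+\le CK^{1/4}\ln K$. The same argument applies to $Y$, with $1-\lambda_k$ in place of $\lambda_k$. Lemma 2 completes the proof of Theorem 1. ∎

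## II. The Rényi entropy for large $N$

Here and in Section III, we pass to a subsequence when a condition $M=o(M_*)$ fails.

### (i) Extended bulk

*Upper bound in (4).* Apply Lemma 1(b) with $k_1=\lceil r^2+N^{2/3}\rceil$. The window contains at most $m'=M/(N-k_1)\simeq m$ holes. Since $m=o(N)$,

$$\ln B\le m'\ln(eN/m')\simeq m\ln(N/m).$$

By (2), the other two terms sum to $S_q^0+o(1)$.

*Lower bound in (4).* If $m<N^{1/3}$, the second term of (4) is negligible, and the completion of $I_0$ has all the required properties. Assume that $m\ge N^{1/3}$. Fix $\epsilon>0$ with $2\epsilon<\min(\zeta^2,1-\zeta^2)$, and put

$$j=\Big\lfloor\frac{(1-\epsilon)M}{N-r^2+3\epsilon N}\Big\rfloor.$$

Move $j$ fermions from the orbitals in $[r^2-2\epsilon N,\,r^2-\epsilon N]$ to the orbitals $N,\dots,N+j-1$. For large $N$, every choice of holes costs at most $(1-\epsilon)M$. There are at most $M$ possible costs. Hence some cost $M_1$ is shared by $B$ choices, where

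$$(1-O(\epsilon)-o(1))\,m\ln(N/m)\le\ln B\le j\ln(eN/j)=o(\sqrt M).$$

We spend the remainder $M_2=M-M_1\ge\epsilon M$ at the outer boundary of the gas. Let $t=\lfloor\sqrt{M_2/2}\rfloor$. Any partition fitting in a $t\times t$ box becomes a partition of $M_2$ when a suitable largest part is added. This gives at least $2^t\ge B$ partitions, each with at most $t+1=o(N)$ parts.

Assign a different partition to each of the $B$ hole sets, and raise the $i$-th highest fermion by its $i$-th part. We obtain $I_1,\dots,I_B\in\mathcal I_{N,M}$, and we take

$$\Psi=B^{-1/2}\sum_{i=1}^B|I_i\rangle.$$

All the $I_i$ contain the orbitals with $|k-r^2|<\epsilon N$. By (11), these contribute $S_q^0-o(1)$. Let $\Phi$ be the state left after factoring them out. On its orbitals, $\min(\lambda_k,1-\lambda_k)\le e^{-cN}$ for some $c>0$.

Rounding these $\lambda_k$ to $0$ or $1$ changes the matrix of $\Phi$ by at most $\sqrt{2N}e^{-cN/2}$ in Hilbert–Schmidt norm, and so also in $\|\cdot\|_{2q}$. The rounded matrix has $B$ entries of modulus $B^{-1/2}$, in distinct rows and columns. Because $B=e^{o(N)}$, we get $S_q(\Phi)=\ln B+o(1)$ for $q>1$. Also $S_1(\Phi)\ge S_2(\Phi)$. Thus, for all $q\ge1$,

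$$S_q(\Psi)\ge S_q^0+\ln B-o(1).$$

Letting $\epsilon\to0$ proves (4). Outside an event of probability at most $2Ne^{-cN}$, one has $|I_i\cap\Xi|=|I_0\cap\Xi|-j$. This proves the claim on the law of $N_r$, and Theorem 2(a).

*The minimum.* Let $M=o(N^{3/2})$ and $q>1$. For fixed $A$, the window $W=\{|k-r^2|\le\sqrt2Ar\}$ contains at most $2m=o(|W|)$ holes, so $\ln B=o(\sqrt N)$. Lemma 1(a) gives

$$\liminf\frac{\min S_q}{\sqrt2\,r}\ge\int_{-A}^Ah_q(F(x))\,dx.$$

Let $A\to\infty$. The case $q=1$ follows from $S_1\ge S_q$, because $\sigma_q\uparrow\sigma_1$ as $q\downarrow1$. The completion of $I_0$ gives the matching upper bound.

Conversely, let $M\ge cN^{3/2}$ with $0<c\le1$. Move $\lfloor c\sqrt N\rfloor$ consecutive fermions starting at $\lceil r^2\rceil$ to the first empty orbitals, and complete the set. By (2), the entropy of this determinant is below $S_q^0$ by a positive multiple of $\sqrt N$. This proves Theorem 2(b). ∎

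### (ii) Edge regime

Here $\lambda_k=F\big((k-N)/\sqrt{2N}-s\big)+o(1)$, uniformly in $k$.

*The threshold.* Sufficiency in Theorem 3(a) is Lemma 1(c). If $M\ge cN$, raise each of the top $j=\lfloor\epsilon\sqrt N\rfloor$ fermions by $\lfloor M/j\rfloor$, and complete the set. For small $\epsilon$, each of them had $h_q(\lambda_k)$ close to $h_q(F(-s))>0$, and now has it close to $0$. The entropy drops by a positive multiple of $\sqrt N$.

*The scaling function.* In the range of Theorem 3(b), the error in Theorem 1 is $o(\sqrt M)$, so it suffices to evaluate $\mathcal S$. Associate the orbital $k$ with the cell $[k-N,k-N+1)/\sqrt M$. The $n_k$ and $\lambda_k$ become step functions $n$ and $\ell_N$. We set $n=n^0$ outside $0\le k<K$, and $\ell_N=1$ for $k<0$. The constraints in (3) say that $n$ is admissible, and the two sums equal

$$S_1^0+\sqrt M\,\mathcal E[\ell_N,n]\qquad\text{and}\qquad S_1^0+\sqrt M\,\mathcal E[1-\ell_N,n].$$

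The function $h$ is Hölder continuous of exponent $3/4$, so the integrands are bounded by $C|n-n^0|^{3/4}$. For admissible $n$,

$$\int_{|x|>A}|n-n^0|^{3/4}\le\Big(\int|x|\,|n-n^0|\Big)^{3/4}\Big(\int_{|x|>A}|x|^{-3}\Big)^{1/4}\le A^{-1/2}.$$

Hence $\mathcal C<\infty$. Since $\ell_N\to\ell$ almost everywhere, replacing $\ell_N$ by $\ell$ changes both functionals by $o(1)$, uniformly in $n$. Therefore $\limsup(\mathcal S-S_1^0)/\sqrt M\le\mathcal C$.

For the reverse inequality, take an admissible $n$. Truncate $n-n^0$ to a large interval, and multiply it by constants slightly below $1$ on the two half-lines to restore its zero integral. By dominated convergence this changes the functionals arbitrarily little, and it makes the moment constraint strict.

Now average $n$ over the cells. This changes the moment by $o(1)$, and by concavity it decreases neither functional at $\ell_N$. As $\sqrt M=o(\min(N,M))$, the result is allowed in (3) for large $N$. Thus $(\mathcal S-S_1^0)/\sqrt M\to\mathcal C$.

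For finite $\mu$, positivity follows by taking $n=\frac12$ on a short interval $(-\epsilon,\epsilon)$ and $n=n^0$ elsewhere, since $2h(\lambda/2)>h(\lambda)$ for $0<\lambda<1$.

*The values (5).* Let $g$ be continuous and concave on $[0,1]$, with $g(0)=g(1)=0$ and $g'\in L^2$. We claim that

$$\sup_{n\ \rm admissible}\int g(n)\,dx=\sqrt2\,\|g'\|_2.\tag{16}$$

For $\beta>0$,

$$g(n)-\beta|x|\,|n-n^0|\le\int_0^1\big(\mathrm{sgn}(x)\,g'(v)-\beta|x|\big)_+dv.$$

Integration in $x$ gives $\int g(n)\le\beta+\|g'\|_2^2/(2\beta)$. Choose $\beta=\|g'\|_2/\sqrt2$. Equality then holds for $n(x)=|\{v:g'(v)>\beta x\}|$. This profile is admissible, since $\int(n-n^0)=\beta^{-1}\int g'=0$ and its moment is $\|g'\|_2^2/(2\beta^2)=1$. This proves (16).

For $\mu=0$, the function $\ell$ is constant and $\lambda=\min(\ell,1-\ell)=F(|s|)$. We have $h(\lambda n)\le h((1-\lambda)n)$, because $\lambda n\le(1-\lambda)n\le1-\lambda n$. The smaller functional is therefore $\int g(n)$ with $g(v)=h(\lambda v)-vh(\lambda)$, and (16) gives the first formula in (5).

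For $\mu=\infty$, the two functionals are $\int_{x<0}h(n)$ and $\int_{x>0}h(n)$. By (16) and $\int_0^1h'^2=\pi^2/3$, their sum is at most $\pi\sqrt{2/3}$. The optimizer $n=1/(1+e^{\beta x})$ makes them equal, so $\mathcal C(s,\infty)=\pi/\sqrt6$. This proves Theorem 3. ∎

## III. The cumulants for large $N$

*The scale $\Lambda$.* In the bulk, the pair $j=\lfloor r^2-N^{2/3}\rfloor$, $k=N$ gives the lower bound in (6). For the upper bound, either $k-j\ge N-r^2-N^{2/3}$, or $\lambda_j$ is smaller than any power of $1/N$ by (2).

At the edge, the local limit theorem for the Poisson law gives

$$\sqrt{2N}\,(\lambda_{k-1}-\lambda_k)=-F'\big((k-N)/\sqrt{2N}-s\big)+o(1),$$

uniformly in $k$. Averaging between $j$ and $k$ proves (6).

*Bounds for all states.* Eqs. (12) and (13) show that $\Lambda M=o(N^{1/(2p)})$ is sufficient in Theorem 4. Since $0\le\mathrm{Var}(Q_I)\le(\Lambda M)^2/4$, they also place every variance between the two values in (7), up to $O(1+\Lambda M)$.

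*States that attain them.* Let $I'$ be the completion of $I_0$. It has $Q_{I'}\le1$, so it attains the minimum in (7).

Next, take $M'\le M$ with $1\ll\Lambda M'\ll\sqrt N$, and fix $\delta\in(0,1)$. By the proof of (6), there is a pair $j<N\le k$ with $k-j$ of order $1/\Lambda$ and difference quotient at least $(1-\delta)\Lambda$. Move the fermions $j-t+1,\dots,j$ to $k,\dots,k+t-1$, where $t$ is the largest integer with $t(k-j+t-1)\le M'$. Call the completed set $I''$.

Then $t\simeq M'/(k-j)=o(\sqrt N)$, so $\lambda$ varies by $o(1)$ on each block. The completion changes $Q$ by at most $1$. Hence

$$(1-\delta-o(1))\,\Lambda M'\le Q_{I''}\le\Lambda M'+1.$$

For $\Psi=\sqrt{1-w}\,|I'\rangle+\sqrt w\,|I''\rangle$, Eq. (13) becomes

$$\langle N_r^p\rangle_c-\langle N_r^p\rangle_c^0=(Q_{I'}-Q_{I''})^p\,b_p(w)+O\big((\Lambda M')^{p-1}\big),\tag{17}$$

where $b_p(w)$ is the $p$-th cumulant of a Bernoulli variable of mean $w$.

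Taking $p=2$, $w=\frac12$, $M'=M$ and then $\delta\to0$ proves the formula for the maximum in (7). When $\Lambda M$ stays bounded, that formula already follows from (13).

If $\Lambda M\ge cN^{1/(2p)}$, choose $M'=\lfloor cN^{1/(2p)}/\Lambda\rfloor$. Fix $w$ small enough that $b_p(w)=w+O(w^2)$ is nonzero. Then (17) is of exact order $\sqrt N$. This completes the proof of Theorem 4. ∎

*Proof of the Corollary.* For $M=O(N^{5/4})$, Theorem 2 gives $S_q\simeq S_q^0$ uniformly. Eq. (7) then gives both the sufficiency of $M=o(N^{5/4})$ and the endpoints of (8). The range is an interval because the unit sphere of $\mathcal H_{N,M}$ is connected.

If $M\ge cN^{5/4}$, use the last state above with $p=2$. Both $I'$ and $I''$ have $O(N^{1/4})$ defects. Factoring out their common orbitals with (11) gives $S_q=S_q^0+O(N^{1/4})$, while the variance exceeds $\mathrm{Var}^0$ by a positive multiple of $\sqrt N$. So (1) fails.

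Finally, if $N^{3/2}/\ln N\ll M\ll N^2$, then $m\ln(N/m)\gg\sqrt N$. The states of Theorem 2(a) then have $S_q\gg\sqrt N$ and variance $\mathrm{Var}^0+o(1)$. ∎
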